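# The Exact Price of the Trichotomy: Watermarks, Transferable Attacks and Near-Linear Adversarial Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

Głuch, Turan, Nagarajan and Pokutta showed that every learnable classification task admits a watermark, an adversarial defense or a transferable attack, provided the party running the scheme is roughly quadratically larger than its opponents. We determine the advantage that each party needs. For a constant number of $n$-bit queries and opponents of size $s$, it suffices to give the attacker size $O(s^2\log s)$ and the defender size $O(sn)$. Both bounds are optimal up to constant factors, without cryptographic assumptions. In particular, some classification tasks admit neither an attack nor a defense below the quadratic gap, which answers a question of Gluch, Goldwasser and Struss. We also strengthen the security guarantees of the trichotomy and prove a dichotomy with the same sizes for generative tasks.

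## 1 Introduction

Hidden inputs on which a model fails can serve as a proof of ownership [ABC+18] or as an attack. A defense tries to recognize such inputs. Which side wins depends on the learning task and on how much each side can compute.

Głuch, Turan, Nagarajan and Pokutta [GTNP24] turned this tension into a trichotomy. For every learnable classification task, a circuit of size $O(S)$ implements a Watermark, an Adversarial Defense or a Transferable Attack, secure against opponents of size $o(\sqrt S/\log S)$. Gluch, Goldwasser and Struss [GGS] later obtained a dichotomy between attacks and defenses, with better security parameters and the same gap. They left open what happens for classification below that gap, and whether any polynomial gap suffices for generative tasks.

Both results charge the two parties the same quadratic overhead. We show that the attacker must pay it, while the defender pays only for the length of the queries.

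### 1.1 Our Contributions

Let $q$ be the number of queries and $n$ their length. Leaving aside the cost of learning, our main result is:

> *For all sizes $a$ and $b$, a learnable task has a Defense of size $O(b\cdot qn)$ against size $a$, or a Watermark or Transferable Attack of size $O(ab\log b)$ against size $b$. For constant $q$, neither bound can be improved in general.*

For $a=b=s$ and constant $q$, the comparison is as follows.

| | Size of the watermark or attack | Size of the defense |
|---|---|---|
| [GTNP24], [GGS] | about $s^2\log^2 s$ | about $s^2\log^2 s$ |
| Sufficient (Theorem 1) | $O(s^2\log s)$ | $O(sn)$ |
| Necessary (Theorem 2) | $\Omega(s^2\log s)$ | $\Omega(sn)$ |

**Stronger guarantees.** Suppose the learner reaches error $\epsilon$ with probability $1-\delta$, and $q$ is at least a large multiple of $1/\epsilon$. We keep the completeness and soundness of the defense in [GTNP24] and improve the other parameters:

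- The watermarked model is accurate with probability $1-\delta$ instead of $10/24$.
- Removal succeeds with probability at most about $2/13+\delta$ instead of $19/24$.
- The advantage in detecting the watermark is at most about $2/13$ instead of $19/48$.
- The defense protects against error about $5\epsilon$ instead of $7\epsilon$.

**Beyond classification.** For single queries, the same sizes give a dichotomy for generative tasks when arbitrary randomized circuits may be published as models (Theorem 3).

**Resource allocation.** The size of our defense does not depend on $a$. For example, take $b$ and the learner polynomial, and $a=n^{\log n}$. Then either one quasipolynomial attack defeats all defenders of size $b$, or one polynomial-size defense withstands all attackers of size $n^{\log n}$. In the earlier general theorems, the defender is always larger than the attackers.

## 2 Related Work

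### 2.1 Attacks versus Defenses

We use the model of [GTNP24]. We also use three of their ideas: a zero-sum game between circuits, turning a watermark remover into a detector by comparing its answers with the model, and mixing triggers with natural batches. The strongest previous general result we know is the dichotomy of [GGS, Lemma 18]. Our Theorem 2 answers their Open Question 2. Theorem 3 answers a version of their Open Question 1.

Other work treats particular settings, including defenses for bounded VC-dimension [GKKM20] and undetectable backdoors [GKVZ22, BRV26].

### 2.2 Sparse Strategies

The quadratic gap comes from the sparse minimax theorem [Alt94, LY94], which takes a union bound over the opponent's circuits. A union bound over inputs is also classical [Adl78, New91, LY94]. Here the opponent's strategy is a circuit that reads samples and a model. Our observation is that a union bound over its outputs still works after conditioning on the task and the model.

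### 2.3 Tools for the Lower Bounds

Our first construction borrows random probes into a large key from big-key cryptography [BKR16]. Its analysis uses a moment argument in the style of [IK10] and a hash filter [Blo70]. The second uses concentration of measure, a known source of adversarial examples [MDM19].

## 3 Modeling

### 3.1 Learning

A *learning task* is a distribution over pairs $(\mathcal D,h)$, where $\mathcal D$ is a distribution on $\{0,1\}^n$ and $h:\{0,1\}^n\to\{0,1\}$. For a model $f$, a batch $\mathbf x$ of $q$ points and answers $\mathbf y$, put
$$\mathrm{err}(f)=\Pr_{x\sim\mathcal D}[f(x)\ne h(x)],\qquad \mathrm{err}(\mathbf x,\mathbf y)=\tfrac1q\,|\{j:y_j\neq h(x_j)\}|.$$
A *natural* batch is $\mathbf u\sim\mathcal D^q$. Probabilities include the draw of $(\mathcal D,h)$.

Parties are Boolean circuits of fan-in two, and size is the number of gates. Each party has inputs for its own coins and independent labeled samples. A task is *$(\epsilon,\delta,L)$-learnable* if a circuit of size $L$ outputs $f$ with $\mathrm{err}(f)\le\epsilon$ with probability at least $1-\delta$.

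As in the proof in [GTNP24], we treat each $n$ separately. For a family of tasks, one of the three alternatives therefore holds on a set of lengths of upper density at least $1/3$.

### 3.2 Interaction

Models are sent as $m$-bit descriptions. Let $b_0$ bound both $m+qn$ and the size needed to evaluate a described model on $q$ points. We consider opponents of size at least $b_0$. The first bound is a hypothesis in [GTNP24], and the second is used in their proof.

### 3.3 Computational Indistinguishability

A *test* $B$ maps $(f,\mathbf x)$ to a bit, where $1$ means "accept". Its *advantage* is $|\Pr[B(f,\mathbf x)=1]-\Pr[B(f,\mathbf u)=1]|$. When no model is sent, the test reads only the batch.

## 4 Watermarks, Adversarial Defenses and Transferable Attacks

A *responder* outputs answers $\mathbf y$ to a batch $\mathbf x$. It *passes* if $\mathrm{err}(\mathbf x,\mathbf y)\le2\epsilon$, and *fails* otherwise.

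**Definition 1 (Watermark).** A Watermark of size $S$ against size $b$ is a size-$S$ circuit that outputs $(f,\mathbf x)$ and satisfies:

1. **Correctness $l$:** $\mathrm{err}(f)\le\epsilon$ with probability at least $l$.
2. **Uniqueness $\theta$:** some size-$S$ responder that does not read $f$ passes with probability at least $\theta$.
3. **Unremovability $\rho$:** every size-$b$ responder, given $f$, passes with probability at most $\rho$.
4. **Undetectability $\alpha$:** every size-$b$ test has advantage at most $\alpha$.

**Definition 2 (Adversarial Defense).** A Defense against size $a$ with threshold $\tau$ publishes $f$, receives $\mathbf x$, and accepts or rejects. Let $\mathsf{Bad}$ be the event $\mathrm{err}(\mathbf x,f(\mathbf x))>\tau$. The Defense satisfies:

1. **Correctness $l$:** as above.
2. **Completeness $c$:** a natural batch is accepted with probability at least $c$.
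3. **Soundness $\sigma$:** $\Pr[\mathsf{Bad}\text{ and accept}]\le\sigma$ for every size-$a$ attacker that is given $f$.

**Definition 3 (Transferable Attack).** A Transferable Attack of size $S$ is a size-$S$ circuit that outputs $\mathbf x$ and satisfies:

1. **Transferability $p$:** every size-$S$ responder fails with probability at least $p$.
2. **Undetectability $\alpha$ against size $b$:** every size-$b$ test has advantage at most $\alpha$.

These are the definitions of [GTNP24], with some parameters separated that they tie together. They fix $\tau=7\epsilon$.

## 5 Main Result

**Theorem 1 (Main Theorem, informal).** *For every $(\epsilon,\delta,L)$-learnable task, all $a,b\ge b_0$, all $\gamma\in(0,1)$ and $q\gg1/\epsilon$, one of the following exists:*

- *a Defense of size $L+O(b\cdot qn)$ against size $a$, with threshold about $5\epsilon$ and $c-\sigma\ge\gamma$;*
- *a Watermark of size $L+O(ab\log b)$ against size $b$, with unremovability about $\gamma+\delta$ and undetectability about $\gamma$;*
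- *a Transferable Attack of that size, with undetectability about $\gamma$ against size $b$.*

*Proof (Sketch).* Train $f$ honestly. Alice chooses an attacker and Bob chooses a test. Bob gains by accepting natural batches and loses by accepting bad ones.

Suppose Bob has a good mixed strategy. Once the task and $f$ are fixed, that strategy is a function on only $2^{qn}$ batches. An average of $O(qn)$ tests approximates it on all of them, whatever the size of Alice. This gives the Defense.

Otherwise, a mixture of $O(b\log b)$ attackers produces bad batches that look natural. Alice replaces a secret random half of the points by natural ones. A small responder cannot tell the halves apart. Whenever he changes enough predictions of $f$ to repair one half, he damages the other. The result is a Watermark if some large responder passes, and a Transferable Attack if none does. ∎

Appendix B contains the formal statement (Theorem 4). It also recovers the constants of [GTNP24] for every $q$, at the improved sizes (Corollary 1).

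## 6 Tasks with None of the Three Schemes

Call a watermark or attack *nontrivial* if responders fail with probability noticeably larger than the detection advantage. A trivial one can be built by sending conspicuous hard queries only rarely.

**Theorem 2 (Optimality, informal).** *Let $q$ be constant and let $s\ge n^2$ be polynomial in $n$. There are classification tasks, learnable by a constant model, of each of the following kinds.*

1. *No nontrivial Watermark or Transferable Attack of size $o(s^2\log s)$ and no Defense of size $2^{o(n/\log n)}$ is secure against size $s$.*
2. *No Watermark or Transferable Attack of size $o(n^2)$, even a trivial one, and no Defense of size $2^{o(n)}$ is secure against size $O(n)$.*
3. *No nontrivial Watermark or Transferable Attack of any size and no Defense of size $o(sn)$ is secure against size $s$.*

*These statements also hold for the attacks and defenses of [GGS].*

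*Proof (Sketch).* In the first task, each of exponentially many *names* owns a random key of $\Theta(s\log s)$ bits. A point has label $1$ if it contains a name and correctly answers a random challenge about that name's key. Natural points almost never do.

A defender cannot know most keys, so an attacker holding $q$ suitable keys defeats him. A fixed attacker of size $o(s^2\log s)$, however, can use only $o(s\log s)$ names. A hash filter of size $s$ recognizes them all. The second task is the same construction without the challenge.

In the third task, label $1$ means being close to a row of a random table with $\Theta(n)$ columns. Checking a few random columns costs size $s$ and defeats any fixed attacker. A defense against all attackers must store a constant fraction of the table. ∎

The formal statement is Theorem 5 in Appendix C.

## 7 Beyond Classification

In a generative task an input may have many valid answers, so disagreement with $f$ is no longer evidence of an attack. We instead publish Bob's sparse strategy as the model. This is safe because the approximation holds on all inputs, including those chosen with knowledge of Bob's samples.

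**Theorem 3 (Generative tasks, informal).** *For every generative task, every $\tau$ and single queries, one of the following exists:*

- *an attack of size $O(ab\log b)$ that is undetectable by size-$b$ defenders and causes each of them error at least $\tau$;*
- *a published model and flagging rule of size $O(bn)$ such that natural inputs cause error at most about $\tau$, as does every size-$a$ attacker who does not noticeably raise the flag rate.*

The formal statement is Theorem 6 in Appendix D. It also gives the classification dichotomy of [GGS] with a near-linear defense.

## Appendix A Preliminaries

We use the Chernoff and Hoeffding bounds and the following facts.

**Fact 1 (Counting).** Consider circuits of size $T\ge n$ with at most $T$ outputs. Each reads at most $3T$ input bits. If the incoming message has at most $T$ bits, there are $2^{O(T\log T)}$ such circuits up to renumbering samples and coins. A uniform choice among $k$ of them has size $O(kT)$ when $k$ is a power of two. We always round $k$ up to a power of two.

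**Fact 2 ([Alt94, LY94]).** Consider a finite zero-sum game whose payoffs lie in an interval of length $D$. If the opponent has $N$ pure strategies and $k\ge D^2\ln N/(2\eta^2)$, some uniform mixture of $k$ pure strategies guarantees the value up to $\eta$.

**Fact 3 ([Lup58]).** Every Boolean function of $w\ge1$ bits has a circuit of size $O(2^w/w)$.

**Fact 4 ([IKOS08]).** For $w\le N$ there is a pairwise independent family of maps $\{0,1\}^N\to\{0,1\}^w$, each of circuit size $O(N)$.

**Fact 5 ([McD89]).** Let $F$ be a function of $N$ independent variables, each of which can change it by at most $D$. Then $F-\mathbb EF\ge\lambda$ and $F-\mathbb EF\le-\lambda$ each have probability at most $\exp(-2\lambda^2/(ND^2))$.

## Appendix B Main Theorem

### B.1 An Asymmetric Minimax Argument

**Lemma 1 (Sparsifying over messages).** *Let $\omega$ be a random variable and $\pi$ a fixed distribution on finitely many circuits. Let $\xi$ denote samples and coins, whose law may depend on $\omega$. Suppose $\varphi(\omega,B,\xi,x)\in[0,1]$ for $x\in\{0,1\}^N$, and put $\bar\varphi(\omega,x)=\mathbb E_{B\sim\pi,\,\xi\mid\omega}\,\varphi(\omega,B,\xi,x)$. For $k\ge(N+1)/\eta^2$ there are fixed circuits $B_1,\dots,B_k$ with*
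$$\mathbb E_{\omega,\xi_1,\dots,\xi_k}\ \max_x\Big|\frac1k\sum_{j=1}^k\varphi(\omega,B_j,\xi_j,x)-\bar\varphi(\omega,x)\Big|\le\eta,$$
*where the $\xi_j$ are independent given $\omega$.*

*Proof.* Draw the $B_j$ independently from $\pi$ and condition on $\omega$. There are $2^{N+1}$ signed deviations $Y$, two for each $x$. By Hoeffding's lemma, each satisfies $\mathbb Ee^{\lambda Y}\le e^{\lambda^2/(8k)}$. Jensen's inequality gives
$$\mathbb E\max Y\le\frac{(N+1)\ln2}{\lambda}+\frac{\lambda}{8k}.$$
For the best $\lambda$, this equals $\sqrt{(N+1)\ln 2/(2k)}\le\eta$. Average over $\omega$ and fix a choice of the $B_j$ that is no worse than average. ∎

Let $f$ be the output of the learner. For an attacker $A$ with output $\mathbf x=A(f)$ and a test $B$, define
$$\mathcal G(A,B)=\Pr[B(f,\mathbf u)=1]-\Pr[B(f,\mathbf x)=1\text{ and }\mathsf{Bad}].$$
Let $C_0$ be an absolute constant, large enough that all tests built in B.2 and B.3 have size at most $C_0b$.

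**Lemma 2.** *Let the task be $(\epsilon,\delta,L)$-learnable, and let $a,b\ge b_0$. For all $q,\tau$ and all $\gamma,\eta\in(0,1)$, one of the following holds.*

1. *There is a Defense of size $L+O(bqn/\eta^2)$ against size $a$, with threshold $\tau$, correctness $1-\delta$ and $c-\sigma\ge\gamma$.*
2. *There is an attacker $A^*$ of size $O(ab\log b/\eta^2)$ with $\mathcal G(A^*,B)\le\gamma+\eta$ for all tests $B$ of size $C_0b$.*

*Proof.* Alice minimizes $\mathcal G$ over attackers of size $a$, and Bob maximizes it over tests of size $C_0b$. If the value is below $\gamma+2\eta/3$, Facts 1 and 2 with accuracy $\eta/3$ give the second alternative.

Otherwise let $\pi$ be optimal for Bob. Apply Lemma 1 with $\omega=(\mathcal D,h,f)$, $N=qn$, accuracy $\eta/3$, and $\varphi$ equal to the output of the test. The Defense runs the learner, publishes $f$, and applies a uniformly chosen $B_j$ to the batch it receives. It has the claimed size.

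Its completeness is at least $\mathbb E\,\bar\varphi(\omega,\mathbf u)-\eta/3$. The event $\mathsf{Bad}$ depends only on $(\omega,\mathbf x)$. Hence every size-$a$ attacker $A$ satisfies
$$\Pr[\mathsf{Bad}\text{ and accept}]\le\mathbb E[\mathbf 1_{\mathsf{Bad}}\,\bar\varphi(\omega,\mathbf x)]+\tfrac\eta3=\mathbb E\,\bar\varphi(\omega,\mathbf u)-\mathcal G(A,\pi)+\tfrac\eta3.$$
Since $\mathcal G(A,\pi)\ge\gamma+2\eta/3$, we get $c-\sigma\ge\gamma$. ∎

### B.2 The Trichotomy

**Theorem 4.** *Let $\gamma,\theta,\eta\in(0,1)$, $\beta\in(0,\frac13]$ and $q\ge32\ln(1/\eta)/(\beta^2\epsilon)$. Let the task be $(\epsilon,\delta,L)$-learnable and let $a,b\ge b_0$. For $S=L+O(ab\log b/\eta^2)$, one of the following exists.*

1. *A Defense of size $L+O(bqn/\eta^2)$ against size $a$, with threshold $(5+6\beta)\epsilon$, correctness $1-\delta$ and $c-\sigma\ge\gamma$.*
2. *A Watermark of size $S$ against size $b$, with correctness $1-\delta$, uniqueness $\theta$, unremovability $\gamma+\delta+4\eta$ and undetectability $\gamma+\eta$.*
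3. *A Transferable Attack of size $S$, with transferability $1-\theta$ and undetectability $\gamma+\eta$ against size $b$. Moreover, size-$b$ responders pass with probability at most $\gamma+\delta+4\eta$.*

*The implied constants are absolute.*

*Proof.* Apply Lemma 2 with $\tau=(5+6\beta)\epsilon\le7\epsilon$. We may assume that it yields $A^*$.

**Construction.** Given a batch $\mathbf x$, define $\mathbf z=\mathrm{mix}(\mathbf x)$ as follows. Draw a uniform subset $I\subseteq[q]$ and a fresh natural batch $\mathbf w$. Put $z_j=x_j$ for $j\in I$ and $z_j=w_j$ otherwise. Alice runs the learner, computes $\mathbf x=A^*(f)$, and sends $(f,\mathrm{mix}(\mathbf x))$. She has size at most $S$ and correctness $1-\delta$.

If the input to $\mathrm{mix}$ is natural then, given $(\mathcal D,h,f)$, the output is natural and independent of $I$.

**Undetectability.** For a size-$b$ test $Z$, let $B(f,\mathbf x)=Z(f,\mathrm{mix}(\mathbf x))$. Then
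$$\Pr[Z(f,\mathbf u)=1]-\Pr[Z(f,\mathbf z)=1]\le\mathcal G(A^*,B)\le\gamma+\eta.$$
The same holds for the complement of $Z$.

**Unremovability.** Let $P$ be a size-$b$ responder. Define a test $B$ that, on input $(f,\mathbf x)$, computes $\mathbf z=\mathrm{mix}(\mathbf x)$, $\mathbf y=P(f,\mathbf z)$ and $F=\{j:y_j\ne f(z_j)\}$. It accepts if and only if
$$|F\setminus I|\ge\min\{\,|F\cap I|-\beta\epsilon q,\ 4\epsilon q\,\}.\tag{1}$$

On a natural input, $F$ is independent of $I$, so we may condition on $F$ and apply Hoeffding's bound.

- If $|F|\le16\epsilon q$, rejection requires $|F\cap I|-|F\setminus I|>\beta\epsilon q$. This has probability at most $e^{-\beta^2\epsilon q/32}\le\eta$.
- If $|F|>16\epsilon q$, rejection requires $|F\setminus I|<|F|/4$. This has probability at most $e^{-|F|/8}\le\eta$.

Since $\mathcal G(A^*,B)\le\gamma+\eta$, for $\mathbf x=A^*(f)$ both $\mathsf{Bad}$ and (1) hold with probability at least $1-\gamma-2\eta$.

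Let $W=\{j:f(x_j)\ne h(x_j)\}$ and $V=\{j\notin I:f(w_j)\ne h(w_j)\}$. On $\mathsf{Bad}$ we have $|W|>\tau q$, and $I$ is independent of $W$. The probability that $|W\cap I|\le(\frac12-\frac{\beta\epsilon}\tau)|W|$ is then at most $e^{-2\beta^2\epsilon^2q/\tau}\le\eta$. If $\mathrm{err}(f)\le\epsilon$, the Chernoff bound shows that $|V|>(\frac12+\beta)\epsilon q$ has probability at most $e^{-2\beta^2\epsilon q/3}\le\eta$. Thus, with probability at least $1-\gamma-\delta-4\eta$, we have (1) together with
$$|W\cap I|>(\tfrac52+2\beta)\epsilon q,\qquad|V|\le(\tfrac12+\beta)\epsilon q.$$

The answer $y_j$ is wrong on both of the disjoint sets $(W\cap I)\setminus F$ and $(F\setminus I)\setminus V$. If $|F\setminus I|\ge4\epsilon q$, the second set alone has more than $2\epsilon q$ elements. Otherwise, by (1), the number of wrong answers is at least
$$|W\cap I|-|F\cap I|+|F\setminus I|-|V|>\big(\tfrac52+2\beta-\beta-\tfrac12-\beta\big)\epsilon q=2\epsilon q.$$
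In both cases $P$ fails.

**Uniqueness or transferability.** If some size-$S$ responder passes with probability at least $\theta$ without reading $f$, Alice is a Watermark. If none does, dropping $f$ from her message gives the Transferable Attack. ∎

### B.3 The Original Constants, for Every Batch Size

**Corollary 1.** *There is an absolute constant $\kappa_0>0$ with the following property. Let $\delta<1/48$, let $q$ be arbitrary, and suppose $b=\lfloor\kappa_0\sqrt{S/\log S}\rfloor\ge b_0$. Every $(\epsilon,\delta,L)$-learnable task with $L\le S/2$ admits one of the following:*

1. *a Defense of size $L+O(bqn)$ against size $b$, with $(\tau,l,c,\sigma)=(7\epsilon,1-\delta,\frac{13}{24},\frac{11}{24})$;*
2. *a Watermark of size $S$ against size $b$, with $(l,\theta,\rho,\alpha)=(1-\delta,\frac{21}{24},\frac{19}{24},\frac{19}{48})$;*
3. *a Transferable Attack of size $S$, with transferability $\frac3{24}$ and undetectability $\frac{19}{48}$ against size $S$.*

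*Proof.* If $7\epsilon\ge1$, accepting everything is a Defense. So assume $\epsilon<1/7$, and apply Lemma 2 with $a=b$, $\tau=7\epsilon$, $\gamma=0.154>2/13$ and $\eta=10^{-4}$.

**Case 1: a Defense with $c-\sigma\ge\gamma$.** If $c\ge\frac{13}{24}$, keep each acceptance with probability $\frac{13}{24c}$ and otherwise reject. The soundness becomes at most $\frac{13}{24}(1-\gamma)<\frac{11}{24}$.

If $c<\frac{13}{24}$, keep each rejection with probability $\frac{11}{24(1-c)}$ and otherwise accept. The soundness becomes at most
$$1-\frac{11(1-\sigma)}{24(1-c)}\le1-\frac{11}{24(1-\gamma)}<\frac{11}{24}.$$
In both cases the completeness is $\frac{13}{24}$. The slack in soundness allows the coin to be rounded to $O(1)$ random bits. This adjustment applies equally to Theorem 4 with any fixed $\gamma>2/13$.

**Case 2: an attacker $A^*$.** We first show that
$$\Pr[\mathrm{Bin}(q,\epsilon)>3\epsilon q]\le\tfrac{217}{729}.\tag{2}$$
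If $3\epsilon q<1$, the left side is $1-(1-\epsilon)^q$. This is at most $13/49$ for $q\le2$, and at most $1-(1-\frac1{3q})^q\le1-(8/9)^3$ for $q\ge3$. Otherwise $k=\lfloor3\epsilon q\rfloor+1\ge2$, and the left side is at most $(k/3)^k/k!\le2/9$.

Alice sends $f$. With probability $\lambda=405/1024<19/48$ she sends the batch $A^*(f)$, and otherwise a natural batch. For small $\kappa_0$ her size is at most $S$. No test of any size has advantage above $\lambda$.

Suppose a size-$b$ responder fails with probability $p_0$ on natural batches and $p_1$ on $A^*(f)$. Consider the test that accepts when his answers differ from those of $f$ in at most $5\epsilon q$ places. By (2), it accepts a natural batch with probability at least $1-p_0-\delta-\frac{217}{729}$. If it accepts and $\mathsf{Bad}$ holds, the responder fails. The bound on $\mathcal G$ therefore gives
$$p_0+p_1\ge1-\delta-\tfrac{217}{729}-\gamma-\eta>0.527.$$
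Against Alice, the responder fails with probability $(1-\lambda)p_0+\lambda p_1>0.527\lambda>5/24$. Finish by splitting on uniqueness as in Theorem 4, with $\theta=21/24$. ∎

## Appendix C Optimality

Throughout this appendix, $q$ and $\eta\in(0,1)$ are fixed and $n$ is large. Implied constants may depend on $q$ and $\eta$. In all our tasks a natural point has label $1$ with probability $2^{-\Omega(\sqrt n)}$, so the constant model $0$ learns them.

### C.1 Two Obstructions

**Definition 4.** A task is *$(T,b)$-answerable* if for every size-$T$ attacker there is a circuit of size $b-q$ that gives each point separately an answer and possibly a flag, such that:

- with probability at least $1-\eta$, no point of a natural batch is flagged;
- with probability at least $1-\eta$, every wrongly answered point of the attacker's batch is flagged.

It is *fully* answerable if this can be done without any flags.

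**Definition 5.** A task is *$(a,T)$-deceptive* if for every size-$T$ test $Z$ on batches there is a size-$a$ attacker whose points always have label $1$ and whose batch satisfies $\Pr[Z(\mathbf x)=1]\ge\Pr[Z(\mathbf u)=1]-\eta$.

**Lemma 3.** *For a $(T,b)$-answerable task:*

(a) *If a size-$T$ watermark or attack has undetectability $\alpha$ against size $b$, some size-$b$ responder makes no error on it with probability at least $1-\alpha-2\eta$. For a fully answerable task, the probability is at least $1-\eta$ regardless of $\alpha$.*

*For an $(a,T)$-deceptive task whose natural points have label $1$ with probability $o(1)$, consider defenders of size at most $T-O(1)$, counting training and the computation of all answers.*

(b) *If $\epsilon\le1/14$ and $\tau\le1/2$, every such Defense against size $a$ has*
$$c-\sigma\le1-l+\min\{2\epsilon,e^{-q/3}\}+2\eta.$$

(c) *If such a defender answers and flags individual points, some attacker of size $O(a)$ keeps the expected flag rate within $3\eta$ of the natural rate and causes expected error at least $1-e_0-4\eta$. Here $e_0$ is the defender's expected error on natural batches.*

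Part (c) covers the defenses of [GGS], which may notice a change of flag rate in either direction and may compute at inference time.

*Proof.* (a) Use the circuit from Definition 4. By undetectability, some point of the attack is flagged with probability at most $\alpha+\eta$. An unflagged error occurs with probability at most $\eta$. The same argument, averaged over positions, bounds the expected error by the difference in flag rates plus $2\eta$.

(b) Let $Z$ run the Defense and output $1$ if it accepts and $f$ answers $0$ on more than $q/2$ points. If $\mathrm{err}(f)\le\epsilon$, then $f$ answers $1$ on a natural point with probability at most $\epsilon+o(1)$. The Markov and Hoeffding bounds give
$$\Pr[Z(\mathbf u)=1]\ge c-(1-l)-\min\{2\epsilon,e^{-q/3}\}-o(1).$$
On a batch whose labels are all $1$, the event $Z=1$ implies both $\mathsf{Bad}$ and acceptance. Now apply Definition 5.

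(c) Consider four quantities: the expected flag rate, the expected fraction of answers equal to $1$, and their complements. Any convex combination of them is, up to $\eta/2$, the acceptance probability of a size-$T$ test. That test runs the defender and returns a randomly selected output bit, possibly negated.

By Definition 5 and the minimax theorem, some mixture of attackers with all labels $1$ lowers none of the four quantities by more than $2\eta$. It therefore changes both rates by at most $2\eta$. By Carathéodory's theorem in the plane, three attackers suffice. Rounding their weights costs at most another $\eta$. The expected fraction of answers equal to $1$ is then at most $e_0+o(1)+3\eta$, and all other answers are wrong. ∎

**Theorem 5.** *There are constants $\kappa,C>0$, depending only on $q$ and $\eta$, such that the following tasks exist for all large $n$.*

1. *For $n^2\le a\le2^{\kappa\sqrt n}$ and $Cn\le b\le a^2$: a task that is $(\kappa ab\log b,\,b)$-answerable and $(a,\,2^{\kappa n/\log a})$-deceptive.*
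2. *For $Cn\le b\le2^{\kappa n}$: a task that is fully $(\kappa bn,\,b)$-answerable and $(Cn,\,2^{\kappa n})$-deceptive.*
3. *For $Cn\le b\le2^{\kappa n}$: a task that is $(\infty,\,b)$-answerable and $(Cn,\,\kappa bn)$-deceptive.*

By Lemma 3, parts 1 and 3 show that both size bounds of Theorem 4 are optimal for every fixed $\gamma<1/2$, $\epsilon\le1/14$ and sufficiently small $\delta,\eta$. Part 2, with $b=Cn$, $\epsilon\le1/14$ and $q\ge10$, shows that Corollary 1 fails for opponents of size $\Theta(\sqrt S)$.

We choose the ground truth at random. *Blank samples* are samples whose labels have been replaced by $0$. If natural points have label $1$ with probability $p$, blanking changes the output law of a size-$T$ circuit by at most $3Tp$ in total variation. This will always be $o(1)$.

### C.2 The Attacker Needs a Quadratic Advantage

**The task.** Given $\ell\ge0$, put $t=2^\ell$ and $d=\lfloor n/(\ell+2)\rfloor$, and assume $d\ge\sqrt n$. A point is a triple $(i,v,z)$. It consists of a *challenge* $i\in[t]^d$, a *tag* $z\in\{0,1\}^d$, and a *name* $v$ formed by the remaining bits. There are $M\ge2^d$ names.

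A key $K$ assigns a bit to each *cell* $(v,j,p)$ with $j\in[d]$ and $p\in[t]$. Put
$$\mathrm{tag}_K(v,i)=(K[v,j,i_j])_{j\in[d]}.$$
The task $\mathbb L_K$ draws a uniform challenge $i$. The distribution $\mathcal D$ is uniform on points with challenge $i$. The points with label $1$ are exactly the triples $(i,v,\mathrm{tag}_K(v,i))$.

A natural point has label $1$ with probability $2^{-d}$. The law of blank samples does not depend on $K$.

**Lemma 4 (Attackers use few names).** *Let $qn\le T\le2^{d/20}$. With probability $1-o(1)$ over a uniform $K$, every size-$T$ attacker has a set $H$ of $O(T\log T/(dt))$ names with the following property. With probability at least $1-\eta/2$, all points of its batch with label $1$ have their names in $H$.*

*Proof.* Put $\eta'=\eta/(4q)$ and $r=\lceil C_1T\log T/d\rceil$ for a large constant $C_1$. Fix a size-$T$ circuit $A$ that reads blank samples and outputs one point. Call $K$ *weak* for $A$ if, for every set $H$ of at most $2r/t$ names,
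$$\Pr[\text{the output has label $1$ and its name is not in }H]>\eta'.$$

Run $A$ independently $r$ times, with a fresh challenge each time. A run with challenge $i$ and output name $v$ *touches* the $d$ cells $(v,j,i_j)$. It *succeeds* if its output has label $1$ and at least $d/4$ of these cells were not touched before.

The transcript of the runs is independent of $K$. Given the transcript, success of all runs requires prescribed values in at least $rd/4$ distinct cells. Hence
$$\Pr_{K,\text{ runs}}[\text{all runs succeed}]\le2^{-rd/4}.\tag{3}$$

Now fix a weak $K$ and the history before some run. Let $H$ contain the names for which more than half of the $dt$ cells have been touched. At most $rd$ cells have been touched, so $|H|\le2r/t$.

For a fixed $v\notin H$, the number of touched cells among the $(v,j,i_j)$ is a sum of $d$ independent indicators with mean at most $d/2$. It exceeds $3d/4$ with probability at most $e^{-d/8}$. At most $r$ names have any touched cell. The run therefore succeeds with probability at least $\eta'-re^{-d/8}\ge\eta'/2$.

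Comparing with (3) gives
$$\Pr[K\text{ is weak for }A]\le(2/\eta')^r\,2^{-rd/4}\le2^{-rd/8}\le2^{-C_1T\log T/8}.$$
By Fact 1, with probability $1-o(1)$ the key is weak for no $A$. Apply this to each of the $q$ positions of an attacker, and take the union of the $q$ sets. Restoring the sample labels, the failure probability is at most $q\eta'+o(1)\le\eta/2$. ∎

For a tuple of names $\mathbf v=(v_1,\dots,v_q)$, let $A_{\mathbf v}$ read $i$ from a sample and output the points $(i,v_j,\mathrm{tag}_K(v_j,i))$. Each tag bit depends on $\ell$ bits of $i$. By Fact 3, for a constant $C_2$, this attacker has size at most
$$a_\ell:=C_2\,n\big(1+2^\ell/(\ell+1)^2\big).$$

**Lemma 5 (Defenders are deceived).** *With probability $1-o(1)$ over $K$, the task $\mathbb L_K$ is $(a_\ell,2^{d/20})$-deceptive.*

*Proof.* Fix a test $Z$ with blank samples, and let $p$ be its acceptance probability on a natural batch. Let $F(K)$ be its acceptance probability on $A_{\mathbf v}$, averaged over all $\mathbf v$.

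For distinct names and a uniform $K$, the tags are independent and uniform. Hence $|\mathbb EF-p|\le q^2/M$. Changing all cells of one name changes $F$ by at most $q/M$. Fact 5 gives
$$\Pr[F<\mathbb EF-\eta/4]\le\exp(-\eta^2M/(8q^2)).$$
Since $M\ge2^d$, we can take a union bound over all tests of size $2^{d/20}$. For each test, choose a tuple $\mathbf v$ that is at least as good as average. Restoring the labels costs $o(1)$. ∎

**Lemma 6 (Filters).** *Let $H\subseteq\{0,1\}^N$, where $N\le n$, $|H|\le k$ and $k\ge2$. For every distribution $\mu$ there is a circuit $\Phi$ of size $O(n+k/\log k)$ that equals $1$ on $H$ and satisfies $\mu(\Phi^{-1}(1)\setminus H)\le\eta/(2q)$.*

*Proof.* Put $w=\lceil\log_2(2qk/\eta)\rceil$. If $w\ge N$, compute the indicator of $H$ by Fact 3. Otherwise draw a hash $g$ to $w$ bits from Fact 4, and let $\Phi(x)=1$ when $g(x)\in g(H)$. The expected mass of false positives is at most $k2^{-w}$. Fix a $g$ that attains this bound, and test membership in $g(H)$ by Fact 3. ∎

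**Proof of Theorem 5, part 1.** Take the largest $\ell$ with $a_\ell\le a$. Then $2^\ell/\ell^2=\Theta(a/n)$. Since $a\ge n^2$, it follows that
$$\ell=\Theta(\log a),\qquad d=\Theta(n/\log a),\qquad dt=\Theta(a\log a).$$
Let $T=\kappa ab\log b\le a^4$. For small $\kappa$ we have $d\ge\sqrt n$, and both $T$ and $2^{\kappa n/\log a}$ are at most $2^{d/20}$. Fix a key that satisfies Lemmas 4 and 5. The task is then deceptive as claimed.

For a size-$T$ attacker, Lemma 4 gives a set $H$ of $O(\kappa b\log b)$ names. Apply Lemma 6 to $H$, with $\mu$ uniform on names. Bob answers $0$ everywhere and flags a point when its name passes the filter. His size is $O(n+\kappa b)$, which is at most $b-q$ for small $\kappa$ and large $C$.

A natural point is flagged with probability at most $|H|/M+\eta/(2q)\le\eta/q$. An unflagged wrong answer requires a point with label $1$ whose name is outside $H$. This has probability at most $\eta/2$. ∎

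**Proof of Theorem 5, part 2.** Take $\ell=0$, so that $d=\lfloor n/2\rfloor$ and each name has exactly one point with label $1$. Fix a key that satisfies Lemma 5 and Lemma 4 with $T=\kappa bn$. For small $\kappa$ and large $C$, the task is $(Cn,2^{\kappa n})$-deceptive.

For a size-$T$ attacker we again have $|H|=O(\kappa b\log b)$. Apply Lemma 6 to the points with label $1$ and name in $H$, taking for $\mu$ the law of a uniformly chosen point of the attacker's batch. Bob answers $\Phi(x)$ and never flags. His size is at most $b-q$, as before. He misses a label $1$ with probability at most $\eta/2$, and the batch contains a false positive with probability at most $\eta/2$. ∎

### C.3 The Defender Needs a Factor of $n$

**Proof of Theorem 5, part 3.** A point is now a pair $(v,z)$, with a name $v\in\{0,1\}^\ell$ and $z\in\{0,1\}^d$, where $d=n-\ell$. Put $M=2^\ell$. The key consists of independent uniform rows $K[v]\in\{0,1\}^d$. The distribution $\mathcal D$ is uniform, and $h(v,z)=1$ exactly when $z$ is within Hamming distance $d/4$ of $K[v]$. A natural point has label $1$ with probability at most $e^{-d/8}$.

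**Answerability.** Fix any key and any attacker. Let $k$ be a constant with $2qe^{-k/32}\le\eta/2$. Draw $k$ independent uniform coordinates in $[d]$. Bob answers $0$, and flags $(v,z)$ if $z$ and $K[v]$ disagree in at most $3k/8$ of these coordinates.

By Hoeffding's bound, a point with label $1$ is unflagged with probability at most $e^{-k/32}$. A natural point is flagged with probability at most $e^{-k/32}+k^2/d$. The two failure probabilities in Definition 4 thus sum to at most $\eta$ on average. Fix coordinates that attain this.

Bob needs only $k$ columns of $K$, so by Fact 3 his size is $O(2^\ell/\ell)$. Take the largest $\ell$ for which this bound is at most $b-q$. Then $M=\Theta(b\log b)$, and $d\ge n/2$ for small $\kappa$.

**Deceptiveness.** Fix a test of size $T=\kappa bn$ with blank samples. Let $p(\mathbf x)$ be its acceptance probability on $\mathbf x$, and let $\bar p$ be the mean over uniform batches. Neither depends on $K$. The set $G=\{\mathbf x:p(\mathbf x)\ge\bar p-\eta/2\}$ has density at least $\eta/2$.

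For a tuple of names $\mathbf v$, let $G_{\mathbf v}\subseteq\{0,1\}^{qd}$ be the corresponding section of $G$. Call $\mathbf v$ *rich* if $G_{\mathbf v}$ has density at least $\eta/4$. At least an $\eta/4$ fraction of the tuples are rich.

Choose a maximal family of rich tuples in which no name occurs twice, within a tuple or across tuples. Let $g$ be its size. Every rich tuple repeats a name or meets this family, so $\eta/4\le q^2(g+1)/M$. Hence $g=\Omega(M)$.

For a tuple in the family, let $Y$ be the Hamming distance from $(K[v_1],\dots,K[v_q])$ to $G_{\mathbf v}$. Since $\Pr[Y=0]\ge\eta/4$, Fact 5 gives $\mathbb EY=O(\sqrt d)\le d/8$. A second application gives
$$\Pr[Y>d/4]\le e^{-d/(32q)}.$$
If $Y\le d/4$, then $G$ contains a batch whose labels are all $1$. The $g$ tuples use independent rows. So the probability that $G$ contains no such batch is at most
$$e^{-gd/(32q)}=2^{-\Omega(bn\log b)}.$$

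There are only $2^{O(\kappa bn\log b)}$ tests. For small $\kappa$, some key therefore works for all of them. The attacker hardwires the batch, which takes size at most $qn$. Restoring the labels changes acceptance probabilities by at most $3Te^{-d/8}=o(1)$. ∎

## Appendix D Generative Tasks

Following [GGS], a generative task draws a distribution $\mathcal D$ on pairs $(x,y)$ of $n$-bit strings and an error oracle $h(x,y)\in\{0,1\}$, where $1$ marks an invalid answer. A natural input $u$ is the first component of a sample. As in their dichotomy, we take $q=1$.

For an attacker $A$ with output $x$, a model $f$ and a flagging rule $R$, write
$$e_f(A)=\Pr[h(x,f(x))=1],\qquad\Delta_R(A)=\Pr[R(x)=1]-\Pr[R(u)=1].$$

**Theorem 6.** *Fix $\tau,\eta\in(0,1)$ and $\Lambda\ge1$ with $\Lambda+1$ a power of two. For every generative task and all $a,b\ge n$, one of the following holds.*

1. *An attacker of size $O(ab\log b)$ causes error at least $\tau$ for every size-$b$ responder, and every size-$b$ test has advantage at most $1/\Lambda$.*
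2. *A randomized model $f$ and rule $R$ can be produced and evaluated in size $O(bn)$, such that every size-$a$ attacker who is given their descriptions satisfies*
$$e_f(A)\le\tau+\eta+\Lambda\,\Delta_R(A).\tag{4}$$
*In particular, the expected error on natural inputs is at most $\tau+\eta$.*

*Suppose the task is an $(\epsilon,\delta,L)$-learnable classification task with $L\le a$. Then the second alternative can instead publish the learner's model $f_0$ and a rule $R'$ with*
$$e_{f_0}(A)\le2\tau+2\eta+\epsilon+\delta+(\Lambda+1)\Delta_{R'}(A),$$
*at the additional cost of running the learner and evaluating $f_0$.*

*Proof.* Alice chooses a size-$a$ attacker. Bob chooses a responder $P$ and a test $Q$, each of size $b+1$. Alice maximizes
$$U(A,(P,Q))=e_P(A)-\Lambda\Delta_Q(A).$$

**Case 1: the value is at least $\tau+\eta/2$.** Facts 1 and 2 give an attacker $A^*$ of size $O(ab\log b)$ with payoff at least $\tau$ against every pair. Taking $Q=0$ gives $e_P(A^*)\ge\tau$. Since $e_P\le1$, we also get $\Delta_Q(A^*)\le1/\Lambda$. Apply this to a test and to its complement.

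**Case 2: the value is smaller.** Let $\pi$ be optimal for Bob. Put $\omega=(\mathcal D,h)$ and
$$\varphi(\omega,(P,Q),\xi,x)=h(x,P(x;\xi))-\Lambda\big(Q(x;\xi)-\mathbb E_u\,Q(u;\xi)\big).$$
This function takes values in $[-\Lambda,\Lambda+1]$. After rescaling, Lemma 1 gives $k=O(n)$ pairs $(P_j,Q_j)$ whose expected maximal deviation is at most $\eta/2$.

Publish all sample bits and coins of $\xi_1,\dots,\xi_k$ that these circuits read. Define $f(x)=P_J(x;\xi_J)$ and $R(x)=Q_J(x;\xi_J)$, where $J\in[k]$ is drawn afresh at evaluation time.

Lemma 1 bounds the maximum over all $x$. Thus, even though the attacker's output depends on the $\xi_j$,
$$e_f(A)-\Lambda\Delta_R(A)\le\mathbb E\,\bar\varphi(\omega,x)+\eta/2.$$
The published descriptions consist of sample bits, coins and constants. Hence $(\omega,x)$ has the same law as under some size-$a$ pure strategy $A'$ of Alice. It follows that $\mathbb E\,\bar\varphi(\omega,x)=U(A',\pi)\le\tau+\eta/2$, which proves (4). The attacker who forwards a natural input has $\Delta_R=0$, which gives the bound on natural error.

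**Classification.** Run the argument with $2a$ in place of $a$, so that attackers can include the learner. Let $D(x)=1$ when $f(x)\ne f_0(x)$. On natural inputs, $\Pr[D=1]\le\tau+\eta+\epsilon+\delta$. Therefore
$$e_{f_0}(A)\le e_f(A)+\Pr[D(x)=1]\le2\tau+2\eta+\epsilon+\delta+\Lambda\Delta_R(A)+\Delta_D(A).$$
Let $R'$ apply $R$ with probability $\Lambda/(\Lambda+1)$ and $D$ otherwise. ∎

## Appendix E Future Directions

**Explicit tasks and large batches.** Our lower bounds use random ground truths and a constant number of queries. We do not know whether the factor $q$ in the size of the Defense is necessary. For the particular constants of Corollary 1, which permit trivial attacks, a logarithmic factor remains between our bounds on the attacker.

**Accuracy of generative defenses.** Theorem 6 allows an arbitrary randomized circuit as the model, and bounds its natural error by $\tau+\eta$ in expectation. It does not preserve a smaller error that a given learner may achieve, and it does not keep the model in a prescribed class. We do not settle Open Question 1 of [GGS] under those additional requirements.
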